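# A one-square proof of the power–precision–speed tradeoff in slowly driven Markov channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical channel must dissipate energy to follow a moving signal. Lahiri, Sohl-Dickstein and Ganguli quantified this cost for Markov channels in the slow signal limit: the precision of an unbiased estimate, times the squared signal velocity, is at most the excess power divided by $k_BT$ and by the shortest relaxation time that the signal drives. Their proof expands a friction tensor in eigenmodes, compares it with the Fisher information, and applies the Cramér–Rao theorem. Here we obtain the same inequality, with the same constant, without those steps. For an ergodic channel with finitely many states and detailed balance, we expand one square and bound one Rayleigh quotient, treating scalar and vector signals together. We also recover the version without detailed balance, where a second square shows that the relevant timescale is at least half the shortest mean lifetime of a microstate.

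## I. Introduction

A receptor that tracks a concentration, or a bead that follows a moving trap, always lags a little behind its input, and this lag costs energy. How much power does it take to track a signal at a given speed and precision? For slowly driven Markov channels, Lahiri, Sohl-Dickstein and Ganguli [1] proved that

$$\operatorname{Prec}(\hat\lambda)\,V\le\frac{\mathcal P_{\rm ex}}{k_BT\,\tau_{\min}} .$$

Here $\operatorname{Prec}(\hat\lambda)$ is the inverse variance of an unbiased estimator, $V$ is the squared signal velocity, $\mathcal P_{\rm ex}$ is the excess power, and $\tau_{\min}$ is the shortest driven relaxation time.

Their proof, the shortest we know of in the literature, passes through two quantities that do not appear in the result. Power is first expressed through a friction tensor, which is a time integral of force correlations [2,3]. This integral is evaluated in an eigenbasis, bounded mode by mode, and resummed into the Fisher information. The Cramér–Rao theorem then converts information into precision. Vector signals require the matrix form of that theorem. Without detailed balance, positivity of the timescale is proved using numerical ranges and a Cheeger inequality.

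Later work supplies other tools. Sawchuk and Sivak [4] described slow dissipation as Joule heating in a resistor network, with the lag as the voltage. Dechant, Garnier-Brun and Sasa [5] gave a variational formula for correlation times of diffusions, and Maekawa and Ito [6] gave one for jump processes. These are the results closest to our argument: under detailed balance, the easy half of their formula is equivalent to the square used below, which is the classical Dirichlet principle. Related inequalities bound the speed of an observable [7], or its lag error [8], in terms of entropy production.

Here we use this square to go directly from the master equation to the tradeoff. The idea is to take the receiver's own estimation error as a trial value for the lag. Expanding the mismatch between the two produces the power, the speed and the precision at once. The theorem is due to [1] and the tools are standard; our contribution is the shorter route.

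## II. Channels, signals and receivers

We use the model of [1]. The channel has finitely many microstates $i$. Its distribution obeys $\dot p=pK$, where the irreducible rate matrix $K$ depends smoothly on a signal $\lambda\in\mathbb R^n$. With $\beta=1/k_BT$, the equilibrium distribution satisfies

$$\pi_i=e^{-\beta(E_i-\mathcal F)},\qquad \pi_iK_{ij}=\pi_jK_{ji}. \tag{1}$$

Detailed balance is dropped in Appendix D.

An observable $u$ is a real function of the microstate, and $\langle u\rangle=\sum_i\pi_iu_i$. The motion of the signal enters through the observable

$$f_i=\dot\pi_i/\pi_i,\qquad \langle f\rangle=0 .$$

The receiver sees the current microstate and reports an unbiased estimate $\hat\lambda(i)\in\mathbb R^n$. We use unbiasedness and its time derivative only at the current instant:

$$\langle\hat\lambda\rangle=\lambda,\qquad \langle f\hat\lambda\rangle=\dot\lambda . \tag{2}$$

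We assume $\dot\lambda\ne0$, so that $f\neq 0$.

By (2) and its analogue for every other direction of motion, no nontrivial linear combination of the components of $\hat\lambda$ is constant. Their covariance matrix $\Sigma$ is therefore invertible. The precision is $\Phi=\Sigma^{-1}$ and the squared velocity is $V=\dot\lambda\dot\lambda^{\mathsf T}$. For $n=1$ these are $\operatorname{Prec}(\hat\lambda)$ and $\dot\lambda^2$.

## III. Power dissipation and the lag

Write $p_i=\pi_i(1-h_i)$, and call $h$ the lag. The slow signal limit replaces $\dot p$ by $\dot\pi$ in the master equation. Since $\pi K=0$, this gives

$$\pi_jf_j=-\sum_i\pi_ih_iK_{ij},\qquad \langle h\rangle=0 . \tag{3}$$

The excess power is the rate of work minus its equilibrium value. By (1), $\beta\dot E_i=\beta\dot{\mathcal F}-f_i$, so

$$\beta\mathcal P_{\rm ex}=\beta\sum_i(p_i-\pi_i)\dot E_i=\langle fh\rangle . \tag{4}$$

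This is exactly the excess power of [1], as we check in Appendix B.

Multiplying (3) by any observable $u_j$ and summing over $j$ gives

$$\langle fu\rangle=D(h,u),\qquad D(v,u)\equiv-\langle v\,Ku\rangle . \tag{5}$$

In particular, $\beta\mathcal P_{\rm ex}=D(h,h)$.

The rows of $K$ sum to zero, so $D(v,u)=\sum_{i\ne j}\pi_iK_{ij}\,v_i(u_i-u_j)$. Symmetrizing with detailed balance,

$$D(v,u)=\tfrac12\sum_{i\ne j}\pi_iK_{ij}(v_i-v_j)(u_i-u_j). \tag{6}$$

Thus $D$, the Dirichlet form of the channel, is symmetric and nonnegative.

## IV. From one square to a bound on power

A mode is a nonzero observable with $Ku=-qu$, and its relaxation time is $1/q$. Let $\tau=\tau_{\min}$ be the shortest such time. Rayleigh's principle states that

$$D(u,u)\le\langle u^2\rangle/\tau . \tag{7}$$

Indeed, the ratio $D(u,u)/\langle u^2\rangle$ attains a maximum $q$. Setting its first variation to zero there gives $Ku=-qu$, so $q\le1/\tau$.

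Now compare the true lag $h$ with a trial lag $\tau u$. By (5), (6) and (7),

$$\begin{aligned}
0\le D(h-\tau u,\,h-\tau u)&=\beta\mathcal P_{\rm ex}-2\tau\langle fu\rangle+\tau^2D(u,u)\\
&\le\beta\mathcal P_{\rm ex}-2\tau\langle fu\rangle+\tau\langle u^2\rangle .
\end{aligned} \tag{8}$$

Every observable therefore gives a lower bound on power:

$$\beta\mathcal P_{\rm ex}\ge\tau_{\min}\left(2\langle fu\rangle-\langle u^2\rangle\right). \tag{9}$$

Modes that the signal does not drive can be left out of $\tau_{\min}$. Let $U$ be any span of modes that contains $f$, and let $\tau_{\min}$ be the shortest of their relaxation times. Since $K$ preserves $U$, the proof of (7), and hence of (9), holds within $U$. Projecting a general $u$ orthogonally onto $U$, in the inner product $\langle uv\rangle$, preserves $\langle fu\rangle$ and cannot increase $\langle u^2\rangle$. So (9) holds for every $u$ with this larger $\tau_{\min}$.

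## V. The tradeoff between power, precision and speed

Choose $u$ to be the rescaled estimation error,

$$u=\dot\lambda^{\mathsf T}\Phi\,(\hat\lambda-\lambda). \tag{10}$$

By (2), $\langle fu\rangle=\dot\lambda^{\mathsf T}\Phi\dot\lambda$. Also $\langle u^2\rangle=\dot\lambda^{\mathsf T}\Phi\Sigma\Phi\dot\lambda=\dot\lambda^{\mathsf T}\Phi\dot\lambda$. Both equal $\operatorname{tr}(\Phi V)$.

Substituting into (9) completes the proof. *For every channel and unbiased estimator of Section II, in the slow signal limit,*

$$\boxed{\ \operatorname{tr}(\Phi V)\le\frac{\mathcal P_{\rm ex}}{k_BT\,\tau_{\min}}\ } \tag{11}$$

*where $\tau_{\min}$ is the shortest relaxation time of the channel, or the shortest one driven by the signal.* For $n=1$ the left side is $\operatorname{Prec}(\hat\lambda)V$, and (11) is the main theorem of [1], Eq. (9) there. For general $n$ it is their Eq. (25).

The friction–information inequality of [1] follows from a different choice of $u$. Taking $u=f$ in (9) gives $\beta\mathcal P_{\rm ex}\ge\tau_{\min}\langle f^2\rangle=\tau_{\min}\dot\lambda^{\mathsf T}F\dot\lambda$, where $F$ is the Fisher information.

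The argument also applies to infinite state spaces, provided $K$ is self-adjoint on $L^2(\pi)$ with a spectral gap, and $f,\hat\lambda\in L^2(\pi)$ satisfy (2) with $\Sigma$ invertible. Set $h=-K^{-1}f$, and suppose $f$ lies in the spectral subspace $U$ of rates at most $1/\tau_{\min}$. Then (7) holds on $U$ by the spectral theorem, and the remaining steps are unchanged.

## VI. Example systems

The proof shows where to look for equality. If the observable (10) equals $f$, and $f$ is a single mode, then $h=\tau_{\min}u$. The square vanishes and (7) is exact. This accounts for both examples in the main text of [1].

### 1. Over-damped harmonic oscillator

For a trap of stiffness $\kappa$ centered at $\lambda$, with drag coefficient $\zeta$,

$$f=\beta\kappa\dot\lambda\,(x-\lambda),\qquad K(x-\lambda)=-\frac{\kappa}{\zeta}(x-\lambda).$$

The estimator $\hat\lambda=x$ has precision $\beta\kappa$, so $u=f$. Hence (11) is an equality with $\tau_{\min}=\zeta/\kappa$, and $\mathcal P_{\rm ex}=\zeta\dot\lambda^2$.

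### 2. Ising ring

Let the signal be a magnetic field passing through zero, and let $M=\sum_k\sigma_k$. At zero field, Glauber dynamics [9] with rate $\alpha$ and coupling $J$ gives

$$K\sigma_k=-\alpha\sigma_k+\tfrac{\alpha}{2}\tanh(2\beta J)\,(\sigma_{k-1}+\sigma_{k+1}).$$

Summing over $k$ shows that $f=\beta\dot\lambda M$ is a single mode. The estimator $\hat\lambda=M/(\beta\langle M^2\rangle)$ satisfies (2) at zero field, and again $u=f$. So (11) is an equality with $1/\tau_{\min}=\alpha(1-\tanh2\beta J)$.

## VII. Discussion

Under detailed balance, power and speed are two values of the same symmetric form: $D(h,h)=\beta\mathcal P_{\rm ex}$ and $D(h,\hat\lambda)=\dot\lambda$. The remaining value, $D(\hat\lambda,\hat\lambda)$, is at most the variance divided by the channel's shortest relaxation time. The tradeoff expresses the nonnegativity of this form.

The saving comes from never computing the lag. We use only the equation it satisfies, so the proof needs no matrix exponential, correlation integral, eigenmode resummation or theorem from estimation theory.

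The limitations are those of [1]. The bound holds at leading order for slow signals, and concerns a single observation of the microstate. Without detailed balance it counts only excess power, and omits the cost of maintaining the steady state.

## Appendices

### A. Summary

The derivation of (11) from (1)–(4) is complete in the main text. Appendix B checks that our excess power is the one used in [1]. Appendix C treats weakly driven modes and ensembles of signals. Appendix D removes detailed balance. Appendix E bounds the error made in the slow signal limit.

### B. Relating the lag and the friction tensor

This appendix does not use detailed balance. Fix $\lambda$. Since $K$ is irreducible and $\sum_i\dot\pi_i=0$, the row vector $\dot\pi e^{Ks}$ decays exponentially in $s$. The vector

$$y=\int_0^\infty\dot\pi\,e^{Ks}\,ds$$

therefore exists, has zero sum, and satisfies $yK=-\dot\pi$. It is the only such vector, because the left kernel of $K$ is spanned by $\pi$. Thus $h_j=y_j/\pi_j$ is the unique solution of (3), and

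$$\langle fh\rangle=\int_0^\infty\sum_{ij}\pi_if_i\,[e^{Ks}]_{ij}\,f_j\,ds=\int_0^\infty\langle f(0)f(s)\rangle\,ds . \tag{12}$$

In the notation of [1], $f=\sum_\mu\dot\lambda^\mu\delta\phi_\mu$, with $\delta\phi_\mu=\partial\ln\pi/\partial\lambda^\mu$. The right side of (12) is then $\beta\dot\lambda^{\mathsf T}g\dot\lambda$, where $g$ is their friction tensor. So (4) agrees with Eqs. (3) and (4) of [1].

### C. Weakly driven modes and ensembles of signals

It is suggested in [1] that fast modes can be ignored when they are only weakly driven. To quantify this, let $U$ be the span of the modes with rates at most $1/\tau$, for any chosen $\tau>0$. Let $\bar f$ be the projection of $f$ onto $U$, and write $\langle\bar f^2\rangle=(1-\eta)\langle f^2\rangle$.

Applying (8) to $\bar f$ gives $\beta\mathcal P_{\rm ex}\ge\tau\langle\bar f^2\rangle$. For the observable (10), $0\le\langle(f-u)^2\rangle=\langle f^2\rangle-\operatorname{tr}(\Phi V)$. Hence

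$$\beta\mathcal P_{\rm ex}\ge(1-\eta)\,\tau\operatorname{tr}(\Phi V).$$

For an ensemble of velocities at fixed $\lambda$, we proceed as in [1]. Choose $\tau_{\min}$ valid for the whole ensemble and average (11). If the mean $\overline V$ is invertible, the eigenvalues $a_k$ of $\Phi\overline V$ are positive, and $\sum_ka_k\sum_ka_k^{-1}\ge n^2$. This gives their Eq. (26),

$$\overline{\mathcal P}_{\rm ex}\,\operatorname{tr}\!\big(\Sigma\overline V^{-1}\big)\ge n^2k_BT\,\tau_{\min}.$$

### D. Channels without detailed balance

Let $\pi$ be the steady state of any irreducible $K$. Following [1,3,10], the excess power is defined with $-\ln\pi_i$ in place of $\beta E_i$, so (3)–(5) still hold.

The form $D$ need not be symmetric. Zero row sums and $\pi K=0$ give, respectively,

$$D(v,u)=\sum_{i\ne j}\pi_iK_{ij}\,v_i(u_i-u_j)=\sum_{i\ne j}\pi_iK_{ij}(v_j-v_i)\,u_j . \tag{13}$$

Averaging the two expressions shows that (6) remains true when $v=u$.

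On observables of mean zero, let $Z=-K^{-1}$, and let $\widetilde Z$ be its symmetric part for the inner product $\langle uv\rangle$. The timescale $\widetilde\tau_{\min}$ of [1] is the smallest eigenvalue of $\widetilde Z$. By (12), Rayleigh's principle, and $\langle(f-u)^2\rangle\ge0$,

$$\beta\mathcal P_{\rm ex}=\langle f\,\widetilde Zf\rangle\ge\widetilde\tau_{\min}\langle f^2\rangle\ge\widetilde\tau_{\min}\left(2\langle fu\rangle-\langle u^2\rangle\right),$$

provided $\widetilde\tau_{\min}>0$. The choice (10) then gives (11) with $\widetilde\tau_{\min}$ in place of $\tau_{\min}$. Eigenvectors of $\widetilde Z$ orthogonal to $f$ may again be omitted. This step is essentially that of [1].

What remains is positivity, for which [1] uses numerical ranges and the Cheeger inequality. One square suffices here too. Let $r_j=-K_{jj}$ be the escape rate from state $j$, so that $\sum_{i\ne j}\pi_iK_{ij}=\pi_jr_j$ for each $j$. By (5) and (13),

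$$0\le\frac12\sum_{i\ne j}\pi_iK_{ij}\Big(h_j-h_i-\frac{f_j}{r_j}\Big)^2=\beta\mathcal P_{\rm ex}-\frac12\sum_j\frac{\pi_jf_j^2}{r_j}. \tag{14}$$

This holds for every $f$ of mean zero. With $r=\max_jr_j$, it follows that $\widetilde\tau_{\min}\ge1/(2r)>0$. Through (12), inequality (14) is a bound on integrated correlations that Macieszczak obtained from large deviation theory [11, Eq. (2)].

The estimate is correct to within a factor of two. Choose a state $k$ with $r_k=r$, let $h_i=\delta_{ik}-\pi_k$, and define $f$ by (3). Then $f_k=r$, so $\langle fh\rangle=\pi_kr$ while $\langle f^2\rangle\ge\pi_kr^2$. The smallest eigenvalue of $\widetilde Z$ therefore satisfies

$$\frac1{2r}\le\widetilde\tau_{\min}\le\frac1r ,$$

where $1/r$ is the shortest mean lifetime of a microstate.

### E. Errors at finite signal speed

Equation (3) is the first term of the expansion in [3]. We bound its error by an elementary adiabatic estimate, which does not need detailed balance; see [12] for general results of this kind.

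Let $\lambda(t)=\Lambda(\epsilon t)$, where $\Lambda$ is a $C^2$ path on $[0,1]$ along which $K$ is irreducible. Then $f$ and $y$ are $O(\epsilon)$ and $\dot y=O(\epsilon^2)$, uniformly along the path.

Write the exact distribution as $p=\pi-y+w$, and put $z_i=w_i/\pi_i$. Then $\langle z\rangle=0$, and the master equation gives $\dot w=wK+\dot y$. Consequently

$$\frac{d}{dt}\langle z^2\rangle=-2D(z,z)+2\sum_i\dot y_iz_i-\langle fz^2\rangle .$$

By irreducibility, $D(z,z)$ vanishes only for constant $z$. Compactness then gives a $\gamma>0$ such that $D(z,z)\ge\gamma\langle z^2\rangle$ for all $z$ of mean zero, along the whole path.

The second term on the right is at most $\frac\gamma2\langle z^2\rangle+C\epsilon^4$ for some constant $C$. For small $\epsilon$, the third is at most $\frac\gamma2\langle z^2\rangle$. Integrating,

$$\langle z^2\rangle(t)\le e^{-\gamma t}\langle z^2\rangle(0)+C\epsilon^4/\gamma .$$

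So $z=O(\epsilon^2)$ after a transient of duration $O(\ln(1/\epsilon))$.

From then on, the exact excess power $k_BT\langle f(h-z)\rangle$ differs from (4) by $O(\epsilon^3)$. For a fixed estimator, computing the covariance under $p$ instead of $\pi$ changes $\Phi$ by $O(\epsilon)$, and hence changes $\operatorname{tr}(\Phi V)$ by $O(\epsilon^3)$. Both sides of (11) are of order $\epsilon^2$, and the inequality holds for the true dynamics up to an error $O(\epsilon^3)$.
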